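# A Short Proof of the DESSERT Guarantee for Vector Set Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the correctness theorem for DESSERT, the hashing algorithm of Engels, Coleman, Lakshman and Shrivastava for *vector set search*. The theorem says that, given a score gap, $O(\log(Nm_qm/\delta))$ hash tables find the best of $N$ sets of $m$ vectors for a query of $m_q$ vectors, with probability $1-\delta$. We prove it with one application of Markov's inequality and the concavity of the logarithm. The proof uses no other tail bound and optimizes no parameter. It also gives a stronger result: under the same hypotheses, $O(\log(Nm/\delta))$ tables suffice for every query size, and our explicit bound is at most two thirds of the original one.

## 1 Introduction

Retrieval models such as ColBERT [6] represent queries and documents by sets of vectors. Scoring a document exactly requires the similarity of every query vector to every document vector. DESSERT [3] replaces each of these similarities by the frequency with which the two vectors collide under $L$ locality-sensitive hash (LSH) functions. Its main theorem [3, Theorem 4.2] bounds the value of $L$ needed for the best document to stay in first place.

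The published proof is fairly long. It derives an upper tail bound by optimizing a moment generating function, and studies the resulting rate through its limits and partial derivatives. It then maximizes that rate over all similarities, obtaining a constant with no closed form. Finally, it proves a separate lower tail bound from Hoeffding's inequality and combines the two by union bounds. We show that none of these steps is needed.

### 1.1 Problem Statement

We are given $N\ge2$ nonempty target sets $S_1,\dots,S_N\subset\mathbb R^d$, each of size at most $m$, and a query $Q=\{q_1,\dots,q_{m_q}\}$. For a similarity $\operatorname{sim}$ with values in $[0,1]$, let $\mathbf s(q,S)=(\operatorname{sim}(q,x))_{x\in S}$. An *inner aggregation* $\sigma$ and weights $w_j\in[0,1]$ define the relevance score

$$F(Q,S)=\frac1{m_q}\sum_{j=1}^{m_q}w_j\,\sigma(\mathbf s(q_j,S)).$$

We normalize by $1/m_q$, as the proof in [3] does. The normalization does not affect the ranking.

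**Definition 1.1** ([3]). Given $\delta\in(0,1)$, an algorithm solves the *Vector Set Search Problem* if it outputs the set $S^\star$ that maximizes $F(Q,\cdot)$ with probability at least $1-\delta$.

We call the other target sets *rivals*.

### 1.2 Why not bound each similarity separately?

The routine way to shorten the original proof is to apply Hoeffding's inequality to each of the $Nm_qm$ estimated similarities and take a union bound. This works, but it leaves the concentration argument inside a cited theorem, and it pays for every query vector.

A ranking error, however, is a statement about an *average* over the query vectors. We therefore attach to each pair of a query vector and a rival vector a positive random variable of mean one. An error forces a geometric mean of these variables to be exponentially large. Their arithmetic mean is then large as well, and Markov's inequality shows that this is unlikely.

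**Contributions:**

1. We give a short, self-contained proof of the main theorem of [3], for all the aggregations and weights that it covers.
2. We remove $m_q$ from the number of tables, and we replace the implicit constant of [3] by a smaller explicit one.

## 2 Related Work

**Vector Set Search:** The algorithm, the gap hypothesis and the theorem are due to Engels et al. [3]. Theirs is the closest work and the only published proof of the theorem that we know. Li et al. [7] use a similar pair of tail lemmas for search under the Hausdorff distance. MUVERA [2] has guarantees for a different algorithm, which encodes each set as a single vector.

**Ranking from Sketches:** It is standard in single-vector retrieval to analyze the difference of two scores directly. Luan et al. [8] do so for random projections. We do the same for collision indicators.

**Concentration by Betting:** Our probabilistic tools are classical. Mean-one products of linear factors are the wealth processes of betting arguments, going back to Kelly [5]. Waudby-Smith and Ramdas [10] develop them for bounded random variables and explain their relation to the Chernoff method. Averaging dependent mean-one variables is the merging rule for e-values studied by Vovk and Wang [9]. Bounding a function by its chord and then averaging is the device behind Hoeffding's Theorem 1 [4]. Our contribution is to apply these ideas to the whole ranking error at once.

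## 3 Algorithm

As in [3], we assume a distribution over hash functions with $\Pr[f(q)=f(x)]=\operatorname{sim}(q,x)$. DESSERT draws $f_1,\dots,f_L$ independently from this distribution. For each target set and each $t$, it stores a table that groups the vectors of the set by their value under $f_t$.

To answer a query, it looks up each $q_j$ in these tables and counts collisions. This gives the estimates

$$\hat s(q,x)=\frac1L\sum_{t=1}^L C_t(q,x),\qquad C_t(q,x)=\mathbf 1[f_t(q)=f_t(x)].$$

Let $\hat F$ be the score $F$ computed with $\hat s$ in place of $\operatorname{sim}$. The output is a target set that maximizes $\hat F(Q,\cdot)$. The same hash functions serve all vectors, so estimates for different pairs may be dependent.

## 4 Theory

This section states the assumption on $\sigma$, the correctness theorem and the resulting query time. The proofs are in Appendix A.

**Notation:** We write $s_{\max}(q,S)=\max_{x\in S}\operatorname{sim}(q,x)$. Logarithms are natural. The data and the query are fixed before the hash functions are drawn.

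### 4.1 Inner Aggregation

**Definition 4.1** ([3]). Let $0<\beta\le1\le\alpha$. The function $\sigma$ is *$(\alpha,\beta)$-maximal* if

$$\beta\max\mathbf v\le\sigma(\mathbf v)\le\alpha\max\mathbf v$$

for every input $\mathbf v$ with entries in $[0,1]$.

For example, the maximum is $(1,1)$-maximal and the average is $(1,1/m)$-maximal. The definition lets us replace $\sigma$ by a single coordinate. For $S^\star$ we will use the coordinate with the largest *true* similarity, and for a rival the coordinate with the largest *estimated* similarity. We need no probabilistic lemma about $\sigma$.

### 4.2 Outer Aggregation

Following [3], define

$$B^\star=\frac{\beta}{m_q}\sum_{j=1}^{m_q}w_j\,s_{\max}(q_j,S^\star),\qquad B_i=\frac{\alpha}{m_q}\sum_{j=1}^{m_q}w_j\,s_{\max}(q_j,S_i).$$

Let $B'$ be the largest $B_i$ over the rivals, and let $\Delta=(B^\star-B')/3$.

**Theorem 4.2.** *Suppose that $\sigma$ is $(\alpha,\beta)$-maximal and $\Delta>0$. Put $g=3\Delta/\alpha\in(0,1]$. Then*

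$$\Pr\big[\hat F(Q,S_i)\ge\hat F(Q,S^\star)\text{ for some rival }S_i\big]\le(N-1)\,m\,(1-g^2)^{L/2}.$$

*In particular, DESSERT solves the Vector Set Search Problem whenever*

$$L\ \ge\ L_1:=\frac{2\alpha^2}{9\Delta^2}\log\frac{(N-1)m}{\delta}.$$

This implies the bound $L=O(\log(Nm_qm/\delta))$ of [3, Theorem 4.2], whose constant also depends on $\Delta$ and $\alpha$. It also implies the explicit bound in the appendix of [3], which is

$$L_0=\max\left\{\frac{\log(2(N-1)m_qm/\delta)}{\log(1/\gamma_{\max})},\ \frac{\beta^2\log(4m_q/\delta)}{2\Delta^2}\right\}.$$

Here $\gamma_{\max}<1$ is the worst rate over all similarities. With $\varepsilon=\Delta/\alpha$, it is the supremum over $0<s<1-\varepsilon$ of

$$\gamma(s)=\Big(\frac{s}{s+\varepsilon}\Big)^{s+\varepsilon}\Big(\frac{1-s}{1-s-\varepsilon}\Big)^{1-s-\varepsilon}.$$

**Proposition 4.3.** *Under the hypotheses of Theorem 4.2, $L_1\le\frac23L_0$.*

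This proposition only compares the two results. The proof of Theorem 4.2 does not use it.

### 4.3 Runtime Analysis

The query time follows by the counting argument of [3, Theorem 4.3]. That argument implicitly assumes that $\sigma$ can be evaluated in time linear in the number of its nonzero arguments, as the maximum and the average can. We make the same assumption.

**Theorem 4.4.** *Assume the hypotheses of Theorem 4.2. Suppose also that a hash evaluation costs $O(d)$ and that every bucket has fewer than $T$ entries. With $L=\lceil L_1\rceil$, DESSERT solves the Vector Set Search Problem in query time $O(m_qL(d+NT))$. For constant $\alpha$, $\Delta$ and $T$, this is $O\big(m_q(d+N)\log(Nm/\delta)\big)$.*

## 5 Discussion

**Sharpness:** For $\sigma=\max$, the base $\sqrt{1-g^2}$ in Theorem 4.2 cannot be lowered. Use signed random projections [1], for which vectors at angle $\theta$ collide with probability $1-\theta/\pi$. Fix $g\in(0,1)$. Take $S^\star=\{u\}$, one rival $\{-u\}$, and one query vector of weight $1$ at angle $\pi(1-g)/2$ from $u$. Then $3\Delta=g$.

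In each table the query almost surely collides with exactly one of $u$ and $-u$, and it collides with $-u$ with probability $(1-g)/2$. For $L=2k+1$, the rival therefore wins with probability at least

$$\binom{L}{k+1}\Big(\frac{1-g}2\Big)^{k+1}\Big(\frac{1+g}2\Big)^{k}\ \ge\ \frac{1-g}{L+1}\,(1-g^2)^{L/2},$$

where we used $\binom L{k+1}\ge2^L/(L+1)$.

**Limitations:** We do not claim that the constant is optimal when $\beta<\alpha$. Like the original theorem, ours needs a positive gap. It concerns the algorithm of Section 3, without the prefiltering and hash concatenation used in the implementation of [3].

## 6 Conclusion

The correctness of DESSERT follows from one random variable, whose mean is at most the number of rival vectors and which is exponentially large whenever the ranking is wrong. Because this variable averages over the query, the number of tables does not depend on the query size.

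## A Proofs of Main Results

### Proof of Theorem 4.2

We have $g\le1$ because $B^\star\le\alpha$ and $B'\ge0$. The argument below uses only $B^\star-B'\ge\alpha g$, so we may assume $g<1$. The case $g=1$ follows by taking a limit.

**A variable with small mean.** For each $j$, fix $x_j^\star\in S^\star$ of greatest similarity to $q_j$. For each vector $x$ in the union $R$ of the rivals, define

$$Y_t(j,x)=w_j\Big(C_t(q_j,x)-\frac\beta\alpha\,C_t(q_j,x_j^\star)\Big)\in[-1,1],\qquad\mu(j,x)=\mathbb E\,Y_t(j,x),$$

$$W(j,x)=\prod_{t=1}^L\frac{1+g\,Y_t(j,x)}{1+g\,\mu(j,x)},\qquad Z=\frac1{m_q}\sum_{j=1}^{m_q}\sum_{x\in R}W(j,x).$$

The factors of $W(j,x)$ are positive, independent and of mean one. Hence $\mathbb EZ=|R|\le(N-1)m$.

**An error makes it large.** Fix hash functions for which $\hat F(Q,S_i)\ge\hat F(Q,S^\star)$ for some rival $S_i$. Let $x_j\in S_i$ maximize $\hat s(q_j,\cdot)$, and write $\operatorname{avg}$ for the uniform average over the indicated indices. Definition 4.1 gives the first inequality below, and $\operatorname{sim}(q_j,x_j)\le s_{\max}(q_j,S_i)$ gives the second:

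$$\operatorname*{avg}_{j,t}Y_t(j,x_j)\ge\frac{\hat F(Q,S_i)-\hat F(Q,S^\star)}{\alpha}\ge0,\qquad\operatorname*{avg}_j\mu(j,x_j)\le\frac{B_i-B^\star}{\alpha}\le-g.$$

The function $\ell(y)=\log(1+gy)$ is concave and increasing on $[-1,1]$. It lies above its chord, an increasing linear function whose value at $0$ is $\frac12\log(1-g^2)$. It also satisfies Jensen's inequality. These two facts give, respectively,

$$\operatorname*{avg}_{j,t}\ell(Y_t(j,x_j))\ge\tfrac12\log(1-g^2),\qquad\operatorname*{avg}_j\ell(\mu(j,x_j))\le\ell(-g)=\log(1-g^2).$$

Subtracting and multiplying by $L$ gives $\operatorname{avg}_j\log W(j,x_j)\ge-\frac L2\log(1-g^2)$. An arithmetic mean is at least the geometric mean, so

$$Z\ \ge\ \operatorname*{avg}_jW(j,x_j)\ \ge\ (1-g^2)^{-L/2}.$$

**Putting it together.** By Markov's inequality, the probability of an error is at most

$$\mathbb EZ\cdot(1-g^2)^{L/2}\ \le\ (N-1)\,m\,(1-g^2)^{L/2}\ \le\ (N-1)\,m\,e^{-Lg^2/2}.$$

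This is at most $\delta$ when $L\ge L_1$. ∎

### Proof of Proposition 4.3

We have $\varepsilon=g/3\le1/3$. At $s=(1-\varepsilon)/2$ the rate is $\gamma(s)=\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^{\varepsilon}$. Hence

$$\log\frac1{\gamma_{\max}}\le\varepsilon\log\Big(1+\frac{2\varepsilon}{1-\varepsilon}\Big)\le\frac{2\varepsilon^2}{1-\varepsilon}\le3\varepsilon^2.$$

The first term in the definition of $L_0$ is therefore at least $\frac{\alpha^2}{3\Delta^2}\log\frac{(N-1)m}{\delta}=\frac32L_1$. ∎

### Proof of Theorem 4.4

Correctness is Theorem 4.2. Hashing the query costs $O(m_qLd)$. For each of the $m_qN$ pairs $(q_j,S_i)$, the algorithm reads $L$ buckets and makes fewer than $LT$ counter increments. Keeping a list of the counters touched lets it evaluate $\sigma$ and reset them in time $O(LT)$. The total is $O(m_qL(d+NT))$. ∎
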